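\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Laws of Semantic Compression with Side Information\\
for Arbitrary Finite Sources and Distortion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
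We study point-to-point compression of a memoryless source with several segments. The encoder and the decoder each observe some of the segments. The decoder serves several tasks, each with a distortion measure on a prescribed set of segments. The model contains the conditional, Wyner--Ziv and indirect (semantic) rate-distortion problems. We ask which relations among the resulting rates hold for all finite-alphabet sources and all distortion measures.

We prove that five laws give the complete answer: a zero-rate rule, monotonicity, convexity, subadditivity and a chain inequality. A function lies in the pointwise closure of the rate-distortion functions if and only if it obeys these laws. At fixed distortion levels, the rates for tasks on observed segments fill an explicit polyhedral cone, up to its boundary. We then show that: i) three inequalities of Gray, in conditional form, generate all linear inequalities among joint and conditional rates; ii) every polymatroid is a limit of such rates, with the chain rule holding in the limit; iii) if four or more segments are required to be independent, and every set of segments carries a task, then no finite list of linear inequalities is complete.
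\end{abstract}

\begin{IEEEkeywords}
Semantic communication, side information, rate-distortion function, information inequalities, polymatroids.
\end{IEEEkeywords}

\section{Introduction}
Shannon's rate-distortion function \cite{Shannon} gives the least rate at which a memoryless source can be reproduced with a given fidelity. Gray extended it to side information at both ends \cite{Gray72,Gray73}, and Wyner and Ziv to side information at the decoder \cite{WZ}. The decoder may also want a function of both observations \cite{Yamamoto}, or a variable that neither end observes \cite{Witsenhausen}.

The last of these problems has become a standard model of semantic compression \cite{LZP}. Motivated by video, Guo, Wang, Han, Wu, Bai and Han \cite{Guo} combined a latent semantic variable with two source segments and common side information. They found the rate-distortion function and evaluated it in three examples. They noted that the rate for two constraints lies between the maximum and the sum of the separate rates, and proved that conditionally independent segments can be compressed separately. They named two obstacles to treating real video: the source is hard to model, and the distortion measures are hard to choose. Descriptions that serve several tasks continue to be studied \cite{FB,SW}.

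These obstacles suggest asking what can be said without a model. Suppose that we know the rates of some tasks under some choices of side information. What follows about the rates of other combinations?

For lossless compression this is the problem of information inequalities, since the rates are conditional entropies. Shannon's inequalities are incomplete there \cite{ZY98}, and no finite list of linear inequalities is complete for four or more variables \cite{MatusInf}. For lossy compression, Gray proved several inequalities among joint, marginal and conditional rate-distortion functions \cite{Gray72,Gray73}; see also \cite[Lemma~1]{XLC}. To our knowledge it has not been determined whether they are complete, or what the corresponding list is when the two ends have different side information.

This paper answers both questions for any number of segments and tasks. Sources have finite alphabets, and distortion measures are unrestricted. The contributions are as follows.
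\begin{enumerate}[1)]
\item Five laws characterize the pointwise closure of the set of rate-distortion functions. The characterization covers all distortion levels and all choices of encoder and decoder observations at once (Theorem~\ref{thm:main}).
\item At fixed distortion levels, the rates for tasks on observed segments lie in an explicit polyhedral cone, and every point of its relative interior occurs exactly. A linear program therefore decides whether a linear inequality among these rates is always true (Theorem~\ref{thm:cone}).
\item We determine, up to closure, all shapes of the function in \cite{Guo}. We also show that Gray's inequalities among rates are complete and that every polymatroid is a limit of rates (Corollaries~\ref{cor:guo}--\ref{cor:poly}).
\item If at least four segments are required to be independent, and every set of them carries a task, infinitely many linear inequalities are needed (Theorem~\ref{thm:indep}).
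\end{enumerate}
The closest earlier result that we know is due to Ibinson, Linden and Winter \cite{ILW}. They used secret sharing to show that nonnegativity and monotonicity are the only constraints on the relative entropies of marginals. We also use secret sharing. The additional difficulty here is that each rate is a minimum over codes, so a construction must exclude every unintended code for every pair of observations.

Section~\ref{sec:form} gives the model and preliminaries. Section~\ref{sec:main} states the characterization. Sections~\ref{sec:guo}--\ref{sec:indep} contain three case studies, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:form}
\subsection{Problem Formulation}
Rates are in nats, $h_b$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. Vectors are compared coordinatewise, and $D\wedge D'$ is the coordinatewise minimum.

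Fix a number $m$ of \emph{segments}, a number $K$ of \emph{tasks}, and a nonempty \emph{scope} $\sigma_k\subseteq[m]$ for each task. A \emph{system} consists of a finite-valued random vector $X=(X_1,\dots,X_m)$, finite reconstruction alphabets $\hat\cS_k$, and distortion measures $d_k(x_{\sigma_k},\hat s_k)\ge0$. Here $X_C=(X_i)_{i\in C}$. We normalize each task so that
\begin{itemize}
\item every $x_{\sigma_k}$ of positive probability has a reconstruction of distortion $0$;
\item some constant reconstruction has expected distortion at most $1$.
\end{itemize}
This is arranged by subtracting $\min_{\hat s}d_k(x_{\sigma_k},\hat s)$ and rescaling, which changes the distortion axis affinely. A constraint at level $1$ is then vacuous.

A \emph{problem} is a triple $(D,E,B)$ with $D\in[0,1]^K$ and $E,B\subseteq[m]$. The encoder observes $X_E$, the decoder observes $X_B$, and task $k$ must have expected distortion at most $D_k$. A \emph{code} for $(E,B)$ is a finite random variable $W$ with the Markov chain $W-X_E-X$, together with functions $\hat S_k=\hat S_k(W,X_B)$. Its rate is $I(X_E;W|X_B)=I(X;W|X_B)$. The rate-distortion function of the system is
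\begin{equation}\label{eq:R}
R(D|E,B)=\min\big\{I(X;W|X_B):\ \bE\, d_k(X_{\sigma_k},\hat S_k)\le D_k\text{ for all }k\big\},
\end{equation}
with value $\infty$ if no code meets the constraints. By the Wyner--Ziv theorem \cite{WZ,Yamamoto}, applied to the distortion measures $\bE[d_k(X_{\sigma_k},\hat s)|X_{E\cup B}]$, this is the least rate of block codes for the memoryless source. Our proofs use only \eqref{eq:R}.

For $C\subseteq[m]$, let $D^C$ keep the constraints whose scopes lie in $C$:
\[
D^C_k=D_k\ \text{ if }\sigma_k\subseteq C,\qquad D^C_k=1\ \text{ otherwise}.
\]
A problem is \emph{observed} if $D=D^{E\cup B}$. Observed problems have finite rate, since the encoder may send $X_E$.

The model of \cite{Guo} has $m=K=3$ and $X_3=Y$. The two reconstruction tasks have scopes $\{1\}$ and $\{2\}$. The semantic task has scope $\{1\}$ and distortion measure $\bE[d_s(S,\hat s)|X_1]$, because $S-X_1-(X_2,Y)$. The function in \cite[Theorem~1]{Guo} is $R(D|\{1,2,3\},\{3\})$.

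\subsection{Preliminaries}
\subsubsection{Gray's inequalities}
For two sources with separate distortion constraints \cite{Gray72,Gray73},
\begin{equation}\label{eq:gray}
R_{X_1|X_2}\le R_{X_1},\qquad
R_{X_1}+R_{X_2|X_1}\le R_{X_1X_2}\le R_{X_1}+R_{X_2}.
\end{equation}
Gray also proved bounds involving $I(X_1;X_2)$. We consider only relations among the rates themselves.

\subsubsection{Information inequalities}
A \emph{polymatroid} is a non-decreasing submodular function $f$ on the subsets of $[m]$ with $f(\emptyset)=0$. An \emph{information inequality} is an inequality $\sum_Ca_CH(Z_C)\ge0$ that holds for all finite random vectors $Z$. It is \emph{balanced} if $\sum_{C\ni i}a_C=0$ for each $i$. The vector $Z$ is \emph{quasi-uniform} if every $Z_C$ is uniform on its support. The following results are needed only for Theorem~\ref{thm:indep}.
\begin{enumerate}[({F}1)]
\item Every entropy function lies in the closed convex cone generated by those of quasi-uniform vectors \cite{CY}.
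\item Every information inequality is the sum of a balanced information inequality and nonnegative multiples of $H(Z_i|Z_{[m]\setminus\{i\}})\ge0$ \cite{Chan}.
\item For $m\ge4$, the cone of information inequalities is not finitely generated \cite{MatusInf}.
\end{enumerate}
Linear inequalities are homogeneous throughout.

\subsubsection{Three standard estimates}
The first is the Donsker--Varadhan bound. The second is the usual argument for the index problem in one-way communication (see \cite{KNR}). The third is the main step of the Wyner--Ziv converse.

\begin{lemma}\label{lem:dv}
If $\bE[e^{g(X,w)}|X_B]\le a$ for every fixed $w$, then $\bE\,g(X,W)\le I(X;W|X_B)+\ln a$. In particular, if $\Pr(X\in\cA_w|X_B)\le p<1$ for every fixed $w$, then
\[
\Pr(X\in\cA_W)\le\frac{I(X;W|X_B)+\ln2}{\ln(1/p)}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality,
$\bE\,g-I(X;W|X_B)\le\ln\bE\big[e^{g}\,p(X|X_B)/p(X|X_B,W)\big]\le\ln a$.
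For the second claim, let $g=\ln(1/p)$ on $\cA_w$ and $g=0$ elsewhere.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $Z_1,\dots,Z_L$ be conditionally independent given $U$. Let $\cR\subseteq[L]$ be independent of $(Z,U,W)$ and contain each index with probability at most $\delta$. Then $I(Z_\cR;W|U,\cR)\le\delta\,I(Z;W|U)$.
\end{lemma}
\begin{proof}
For a fixed set $\cR$, the chain rule and conditional independence give
$I(Z_\cR;W|U)\le\sum_{j\in\cR}I(Z_j;W|U,Z_1,\dots,Z_{j-1})$. Average over $\cR$.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $X_i=(X_i^1,\dots,X_i^q)$, where the vectors $X^1,\dots,X^q$ are independent, and let $W-X_E-X$. Put $W_j=(W,X^1,\dots,X^{j-1},X_B^{j+1},\dots,X_B^q)$. Then $W_j-X^j_E-X^j$, the pair $(W,X_B)$ is a function of $(W_j,X_B^j)$, and
\[
I(X;W|X_B)=\sum_{j}I(X^j;W_j|X_B^j).
\]
\end{lemma}
\begin{proof}
Given $X_E^j$, the vector $X^j$ is independent of $(W,(X^l)_{l\ne j})$. The second claim is immediate. The identity follows from the chain rule and independence.
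\end{proof}

\section{The Set of All Rate-distortion Functions}\label{sec:main}
\subsection{The Five Laws}
Consider the following conditions on a function $r(D|E,B)$ with values in $[0,\infty]$.
\begin{enumerate}[({L}1)]
\item \emph{Zero rate.} $r(D^B|\emptyset,B)=0$. Moreover, $r(D|E,B)<\infty$ implies $r(D|\emptyset,E\cup B)=0$.
\item \emph{Monotonicity.} $r$ is non-increasing in each of $D$, $E$ and $B$.
\item \emph{Convexity.} $r$ is convex in $D$.
\item \emph{Subadditivity.} $r(D\wedge D'|E,B)\le r(D|E,B)+r(D'|E,B)$.
\item \emph{Chain inequality.} For every $C$ with $B\subseteq C\subseteq[m]$,
\[
r(D|E,B)\ \ge\ r(D^C|C,B)+r(D|E,C).
\]
\end{enumerate}

\begin{theorem}\label{thm:main}
Fix $m$, $K$ and the scopes. A function $r$ lies in the pointwise closure of the rate-distortion functions of systems if and only if it satisfies (L1)--(L5).

More precisely, let $r$ satisfy (L1)--(L5) and let $\cT$ be a finite set of problems. Then there is a sequence of systems whose rate-distortion functions $R_N$ converge to $r$ on $\cT$ and satisfy $\liminf_N R_N\ge r$ on all problems.
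\end{theorem}
\begin{proof}
We prove necessity here. Each instance of a law is a closed condition on finitely many values in $[0,\infty]$, so it suffices to check the laws for $R$.

A decoder that observes $X_{\sigma_k}$ can serve task $k$ with no distortion. A decoder that observes $X_{E\cup B}$ can simulate any code for $(E,B)$ from a variable independent of $X$. This gives (L1). A code remains a code when $E$ or $B$ grows, and its rate does not increase, which gives (L2). Time sharing gives (L3). For (L4), take two codes that are conditionally independent given $X_E$, and let each task use the better one. For (L5), write
\begin{equation}\label{eq:chain}
I(X;W|X_B)=I(X_C;W|X_B)+I(X;W|X_C).
\end{equation}
The last term is at least $R(D|E,C)$. The channel $p(w|x_C)$ defines a code for $(C,B)$ with unchanged distortions for all tasks with scope in $C$. The other tasks can use constants. Hence $I(X_C;W|X_B)\ge R(D^C|C,B)$.

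Sufficiency is proved in Appendices~\ref{app:comp}--\ref{app:main}.
\end{proof}

\begin{remark}
The construction has one independent component for each problem in $\cT$ with finite rate, and a task may be served in any component. A component is a long list of candidate answers, each acceptable to a random set of tasks. The probabilities of these sets have exponents prescribed by $r$. Law (L5) guarantees that side information cannot make a candidate too cheap to locate. Law (L4) guarantees that combining candidates does not help. Encryption and authentication restrict a component to the observers for whom it is intended.
\end{remark}

\begin{remark}\label{rem:extend}
Suppose that $r$ is finite and defined only on observed problems, where it satisfies (L2)--(L5) and the first part of (L1). Its extension by $\infty$ satisfies all five laws. Indeed, in (L2)--(L5) the problems on the smaller side are observed whenever those on the larger side are. The second part of (L1) reduces to the first.
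\end{remark}

\subsection{Fixed Distortion Levels}
Fix a system and levels $D^0\in[0,1]^K$. For $A\subseteq[K]$, let $R(A|E,B)$ be the rate when the tasks in $A$ have levels $D^0_k$ and the others have level $1$. Put $A_C=\{k:\sigma_k\subseteq C\}$. The \emph{rate vector} lists the finite numbers $R(A|E,B)$ with $A\subseteq A_{E\cup B}$.

Let $\cC$ be the polyhedral cone of nonnegative vectors $r$ with the same index set that are non-decreasing in $A$, are non-increasing in $E$ and $B$, and satisfy
\begin{align*}
r(A|E,B)&=0&&\text{if }A\subseteq A_B,\\
r(A\cup A'|E,B)&\le r(A|E,B)+r(A'|E,B),\\
r(A|E,B)&\ge r(A\cap A_C|C,B)+r(A|E,C)&&\text{if }B\subseteq C.
\end{align*}

\begin{theorem}\label{thm:cone}
Every rate vector lies in $\cC$. Every point of the relative interior of $\cC$ is the rate vector of a system with $D^0=\zero$. Consequently, a linear inequality holds for all rate vectors if and only if it is a nonnegative combination of the inequalities defining $\cC$, with each equality counted as two inequalities.
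\end{theorem}
\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

\subsection{Tasks as Semantic Information}
All of our tasks can be taken to be classifications of latent labels.

\begin{lemma}\label{lem:label}
For every task $k$ there are a latent label $S_k\in\hat\cS_k$ with $S_k-X_{\sigma_k}-X$ and constants $a$ and $\beta>0$ such that every code satisfies $\Pr(S_k\ne\hat S_k)=a+\beta\,\bE\,d_k(X_{\sigma_k},\hat S_k)$.
\end{lemma}
\begin{proof}
Let $p(s|x)=\alpha(x)-\beta d_k(x,s)$, where $\alpha(x)=(1+\beta\sum_sd_k(x,s))/|\hat\cS_k|$. For small $\beta$ this is a conditional distribution. Then $\Pr(S_k=\hat S_k)=\bE\,\alpha(X_{\sigma_k})-\beta\,\bE\,d_k$.
\end{proof}

\begin{remark}
The alphabets in our constructions are very large, and $\beta$ is correspondingly small. Particular distortion measures obey further laws. For example, the Wyner--Ziv rate loss under squared error is at most half a bit \cite{Zamir}.
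\end{remark}

\section{Case Study: Two Segments and a Semantic Label}\label{sec:guo}
The function of \cite{Guo} is non-increasing and convex \cite[Lemma~2]{Guo}. Apart from normalization, subadditivity is its only other constraint.

\begin{corollary}\label{cor:guo}
A function $f:[0,1]^3\to[0,\infty)$ lies in the pointwise closure of the normalized functions $R(D_1,D_2,D_s)$ of \cite[Theorem~1]{Guo} if and only if it is non-increasing and convex, $f(\one)=0$, and $f(D\wedge D')\le f(D)+f(D')$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. Conversely, on observed problems let $r(D|E,B)=f(D)$ if $B\subseteq\{3\}$, and let $r=0$ otherwise. Only (L5) with $B\subseteq\{3\}$ needs checking. It reads $f(D)\ge0+f(D)$ if $C\subseteq\{3\}$, and $f(D)\ge f(D^C)+0$ otherwise. Apply Remark~\ref{rem:extend}, Theorem~\ref{thm:main} and Lemma~\ref{lem:label}.
\end{proof}

In the binary and Gaussian examples of \cite{Guo}, only the stricter of the two constraints on $X_1$ affects the rate. In general the tasks can interact quite differently. For example, let $f_1,f_2,f_s$ be finite, non-increasing and convex, and vanish at $1$. Every $\ell_p$ norm of $(f_1(D_1),f_2(D_2),f_s(D_s))$ with $1\le p\le\infty$ satisfies the conditions of Corollary~\ref{cor:guo}.

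The value of the side information is also as unconstrained as it could be.

\begin{corollary}\label{cor:wz}
For one source and one task, the pointwise closure of the triples $(R_{X|Y},R^{\rm WZ}_{X|Y},R_X)$ contains every triple $f_1\le f_2\le f_3$ of finite non-increasing convex functions on $[0,1]$ that vanish at $1$.
\end{corollary}
\begin{proof}
Take $m=2$ and scope $\{1\}$. On observed problems, let $r=0$ if $1\in B$ and $r=f_3$ if $B=\emptyset$. For $B=\{2\}$, let $r=f_1$ if $2\in E$ and $r=f_2$ otherwise. Monotonicity in $E$ and $B$, and (L5), reduce to $0\le f_1\le f_2\le f_3$. The other laws are immediate.
\end{proof}

\section{Case Study: Conditional Rate-distortion Functions}\label{sec:gray}
Let $K=m$ and $\sigma_i=\{i\}$. For disjoint $A,B\subseteq[m]$ and fixed distortion levels, let $g(A|B)=R(A|A\cup B,B)$. This is the joint rate for $X_A$ when both ends know $X_B$. It is nonnegative and $g(\emptyset|B)=0$. For disjoint $A,A',B$, the conditional form of \eqref{eq:gray} is
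\begin{equation}\label{eq:graycond}
\begin{gathered}
g(A|A'\cup B)\le g(A|B),\\
g(A|B)+g(A'|A\cup B)\le g(A\cup A'|B)\le g(A|B)+g(A'|B).
\end{gathered}
\end{equation}

\begin{corollary}\label{cor:gray}
For every $m$, the closure of the set of arrays $(g(A|B))$, over all systems and distortion levels, is the set of nonnegative arrays that satisfy $g(\emptyset|B)=0$ and \eqref{eq:graycond}.
\end{corollary}
\begin{proof}
By (L2) and (L5), $R(A|E,B)=g(A|B)$ whenever $E\supseteq A\cup B$. Hence \eqref{eq:graycond} follows from (L2), (L4) and (L5).

Conversely, given such an array, put $r(A|E,B)=g(A\setminus B|B)$ for $A\subseteq E\cup B$. The second line of \eqref{eq:graycond} makes $g$ non-decreasing and subadditive in $A$. Together with the first line, this gives all conditions defining $\cC$ except the last. For $B\subseteq C$,
\begin{align*}
g(A\setminus B|B)&\ge g((A\cap C)\setminus B\,|\,B)+g(A\setminus C\,|\,B\cup(A\cap C))\\
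&\ge g((A\cap C)\setminus B\,|\,B)+g(A\setminus C\,|\,C),
\end{align*}
which is the last condition. Apply Theorem~\ref{thm:cone}.
\end{proof}

One might expect the non-Shannon inequalities to return when the rates nearly obey the chain rule, as entropies do exactly. They do not.

\begin{corollary}\label{cor:poly}
For every polymatroid $f$ on $[m]$ and every $\epsilon>0$, there is a system with $\sigma_i=\{i\}$ such that, at zero distortion,
\[
\big|R(A|E,B)-\big(f(A\cup B)-f(B)\big)\big|\le\epsilon\qquad\text{whenever }A\subseteq E\cup B.
\]
\end{corollary}
\begin{proof}
The array $g(A|B)=f(A\cup B)-f(B)$ is nonnegative and satisfies \eqref{eq:graycond} by submodularity. Use the vector $r$ from the previous proof.
\end{proof}

For lossless reproduction, $R(A|E,B)=H(X_A|X_B)$, and the same conclusion is false for some polymatroids on four elements \cite{ZY98}. Thus Shannon's inequalities, which are incomplete for entropies, describe exactly those limits of task-oriented rates that obey the chain rule.

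\section{Case Study: Independent Segments}\label{sec:indep}
When two segments are conditionally independent and each task concerns only one of them, the rates add \cite[Lemma~3]{Guo}. When tasks may span several segments, independence makes the set of laws infinite.

\begin{theorem}\label{thm:indep}
Let $m\ge4$, with one task of scope $C$ for each nonempty $C\subseteq[m]$. The cone of linear inequalities that hold for all rate vectors of systems with independent $X_1,\dots,X_m$ is not finitely generated.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:indep}.
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined, up to closure, all relations among the point-to-point rates of a finite memoryless source when tasks and observations vary and distortion measures are unrestricted. There are five laws. Any closed relation that does not follow from them must use a further property of the source or the tasks. We have not determined the laws for a fixed distortion measure, for small label alphabets, or for interactive codes. We also do not know which boundary points of $\cC$ are attained exactly.

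\appendices
\section{The Component for One Problem}\label{app:comp}
Let $r$ satisfy (L1)--(L5), and fix a problem $(D,E,B)$ with $r(D|E,B)<\infty$. We construct segments and $[0,1]$-valued distortion measures that depend on a large integer $N$. Normalization is dealt with in Appendix~\ref{app:main}.

For $C\supseteq B$, put $\psi(C)=r(D^C|C,B)$. Apply (L5), with intermediate set $C'$, to the problems $(D,E,B)$ and $(D^C,C,B)$. For $B\subseteq C'\subseteq C$ this gives
\begin{align}
r(D|E,B)&\ge\psi(C')+r(D|E,C'),\label{eq:top}\\
\psi(C)&\ge\psi(C')+r(D^C|C,C').\label{eq:mid}
\end{align}
In particular, $\psi$ is non-decreasing and at most $r(D|E,B)$.

\subsection{Words and Patterns}
There is a \emph{plain mark} $i$ for each $i\in[m]\setminus B$, and a \emph{star} $i^*$ for each $i\in E$. Both are called marks, and $\top$ is the set of all marks. A \emph{pattern} is either $\top$ or a set of marks that misses at least one star. There are at most $4^m$ patterns. If $E=\emptyset$, the only pattern is $\top$.

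For a pattern $P$, let $C(P)$ be the union of $B$ and the plain marks of $P$. Define
\[
\phi(\top)=r(D|E,B),\qquad \phi(P)=\psi(C(P))\quad(P\ne\top),
\]
and let $\mu$ be the distribution on patterns with
\[
\mu(P)\ \propto\ \exp\big(-N\phi(P)-\sqrt N\,|P|\big).
\]
The function $\phi$ is non-decreasing under inclusion. Hence
\begin{equation}\label{eq:ratio}
\mu(P)/\mu(P')\le e^{-N(\phi(P)-\phi(P'))-\sqrt N}\le e^{-\sqrt N}\qquad\text{for patterns }P'\subsetneq P.
\end{equation}
Also,
\begin{equation}\label{eq:mutop}
\ln(1/\mu(\top))\le N\,r(D|E,B)+2m\sqrt N+m\ln4.
\end{equation}
Choose a power of two $L=e^{O(N)}$ with $L\mu(\top)\ge e^N$. Give the \emph{words} $w\in[L]$ independent patterns $P_w\sim\mu$, and write $\Pi=(P_w)_{w\in[L]}$. Let $V_i,V_i^*\in\{0,1\}^L$ indicate the words that carry the marks $i$ and $i^*$. Each segment $i\in E$ contains $V_i^*$. Thus $X_E$ identifies the words with pattern $\top$.

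\subsection{Segments and Tasks}
Suppose first that $B=\emptyset$. Segment $i$ also contains $V_i$. An \emph{answer} to task $k$ is a word $w$, and it is \emph{accepted} if $\sigma_k\subseteq C(P_w)$.

Suppose now that $B\ne\emptyset$. We encrypt the plain marks with a random entry of a large table, as in Maurer's randomized cipher \cite{Maurer}. We authenticate the result with a pairwise independent hash \cite{WC}. To \emph{share} a vector over a finite field among some segments means to give them independent uniform vectors conditioned to sum to it. Any proper subset of the shares is independent of everything generated before. All primitive random choices below are independent.
\begin{enumerate}[i.]
\item Let $M=L^2$. Each segment $i\notin B$ contains a table $T_i(1),\dots,T_i(M)$ of independent uniform elements of $\{0,1\}^L$.
\item Let $J$ be uniform on $[M]$. The \emph{cryptogram} is $\kappa=\big(J,(V_i\oplus T_i(J))_{i\notin B}\big)$. Regard the set of possible cryptograms as a subset of a field $\bF$ of size $M2^{mL}$.
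\item For each task $k$, let $t_k:\bF\to\bF$ be a uniformly random affine map. Its two coefficients are shared among the segments in $\sigma_k$.
\item The \emph{ticket} $(\kappa,t_1(\kappa),\dots,t_K(\kappa))$ is shared among the segments in $B$.
\end{enumerate}
An answer to task $k$ is a triple $(z,t,w)$, where $z=(j,(z_i)_{i\notin B})$ is a possible cryptogram, $t\in\bF$ and $w\in[L]$. It is accepted if $t=t_k(z)$ and bit $w$ of $z_i\oplus T_i(j)$ equals $1$ for every $i\in\sigma_k\setminus B$. In particular, $(\kappa,t_k(\kappa),w)$ is accepted exactly when $\sigma_k\subseteq C(P_w)$.

In both cases acceptance depends only on the answer and $X_{\sigma_k}$. The distortion of task $k$ is $D_k$ for an accepted answer and $1$ otherwise. A decoder that knows $X_B$ and one word with pattern $\top$ can give accepted answers to all tasks.

\section{The Converse for One Component}\label{app:conv}
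\begin{lemma}\label{lem:sound}
Fix $E',B'\subseteq[m]$ and $\lambda<\infty$. Consider a code for $(E',B')$ on the component of Appendix~\ref{app:comp}, with rate at most $\lambda N$. Let $\Delta\in[0,1]^K$ be its random vector of distortions. There is a random vector $\Delta'$, equal to $\Delta$ with probability $1-o(1)$ and to $\one$ otherwise, such that
\[
N\,\bE\,r(\Delta'|E',B')\le I(X;W|X_{B'})+mK\ln4 .
\]
The term $o(1)$ tends to zero as $N\to\infty$, uniformly over such codes.
\end{lemma}
\begin{proof}
By (L1) and (L2), $r(D^{B'}|E',B')=0$ and $r(\one|E',B')=0$. If $E\cup B\subseteq B'$, the same laws give $r(\Delta|E',B')\le r(D|\emptyset,E\cup B)=0$, and we are done. Assume that $E\cup B\not\subseteq B'$. Call task $k$ \emph{open} if $\sigma_k\not\subseteq B'$.

\medskip\noindent\emph{Step 1: the ticket is needed.}
Let $B\ne\emptyset$ and let $k$ be open. If $B\not\subseteq B'$, then $t_k$ is independent of $X_{B'}$. A fixed answer is accepted with conditional probability at most $1/|\bF|$. Since $\ln|\bF|\ge e^N\ln2$, Lemma~\ref{lem:dv} shows that the answer of the code is accepted with probability $o(1)$. Hence $\Delta\ge D^{B'}$ with probability $1-o(1)$, and the lemma follows.

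If $B\subseteq B'$, then, given $X_{B'}$, the map $t_k$ is uniform subject to its value at $\kappa$. So $t_k(z)$ is uniform for each $z\ne\kappa$. By Lemma~\ref{lem:dv}, an answer with $z\ne\kappa$ is accepted with probability $o(1)$.

We may therefore assume that $B\subseteq B'$ and $E\not\subseteq B'$. Whether or not $B$ is empty, with probability $1-o(1)$,
\begin{equation}\label{eq:accept}
\text{every open task $k$ with an accepted answer uses a word $w$ with }\sigma_k\subseteq C(P_w).
\end{equation}

\medskip\noindent\emph{Step 2: what each end knows about the patterns.}
Let $\cM_d$ consist of the plain marks and stars with index in $B'$. Let $\cM_e$ consist of the stars with index in $E'$, together with the plain marks with index in $E'$ if $B\subseteq E'$. Define
\[
b_w=P_w\cap\cM_d,\qquad
e_w=\begin{cases}\top,&\text{if }P_w=\top\text{ and }E\subseteq E',\\ P_w\cap\cM_e,&\text{otherwise.}\end{cases}
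\]
Both are patterns contained in $P_w$, and $b_w\ne\top$. The sequence $e=(e_w)$ is equivalent to $(P_w\cap\cM_e)_w$. The sequence $b=(b_w)$ is a function of $X_{B'}$. We also have the Markov chain $X_{B'}-b-\Pi$, because $V_i$ for $i\notin B'$ reaches the decoder, if at all, only through a one-time pad.

We claim that there are random variables $W'$ and $\kappa'$ such that the answers are functions of $(W',\kappa',b)$ and
\begin{equation}\label{eq:reduce}
W'-e-\Pi,\qquad I(\Pi;W'|b)\le\lambda N,\qquad I(\kappa';\Pi,W')=o(1).
\end{equation}
If $B=\emptyset$, take $W'=W$ and $\kappa'$ constant. Otherwise we take $W'=(W,\Omega)$ for a suitable $\Omega$. Every variable of the construction is a function of $X$. Conditioning on such a variable in addition to $X_{B'}$ cannot increase $I(X;W|X_{B'})$.

Suppose that $B\subseteq E'$. Let $\Omega$ consist of all shares and all table entries outside position $J$. It is independent of $\Pi$. Since $T_i(J)$ is determined by $\kappa$ and $V_i$, the vector $X_{E'}$ is a function of $(\Omega,e)$, and $X_{B'}$ is a function of $(\Omega,b)$. Thus $W'-e-\Pi$, and $I(\Pi;W'|b)=I(\Pi;W|X_{B'},\Omega)\le\lambda N$. Take $\kappa'$ constant.

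Suppose instead that there is some $i_0\in B\setminus E'$. Let $\Omega$ consist of the tables of the segments in $B'\setminus B$ and all shares except the ticket share of $i_0$. Put
\[
T'=(T_i)_{i\notin B'},\qquad \kappa'=\big(J,(V_i\oplus T_i(J))_{i\notin B'}\big).
\]
The variables $\Pi,\Omega,T',J$ are independent, and $X_{E'}$ is a function of $(\Omega,e,T')$. Hence $W'-e-\Pi$, and $J$ is independent of $(W,\Pi,\Omega,T')$. Furthermore, $\kappa'$ is independent of $(\Pi,\Omega)$, and $(X_{B'},\Omega)$ is equivalent to $(b,\Omega,\kappa')$. Therefore
\[
I(\Pi;W'|b)\le I(\Pi;W,\Omega,\kappa'|b)=I(\Pi;W|X_{B'},\Omega)\le\lambda N.
\]
Finally, Lemma~\ref{lem:sparse} with $\cR=\{J\}$ gives
\begin{align*}
I(\kappa';\Pi,W')&=I(T'(J);W|\Pi,\Omega,J)\le\frac1M I(T';W|\Pi,\Omega)\\
&\le\frac1M\big(I(T';W|\Pi,\Omega,\kappa')+H(\kappa')\big)
\le\frac{\lambda N+\ln M+mL}{M}=o(1).
\end{align*}
This proves \eqref{eq:reduce}.

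\medskip\noindent\emph{Step 3: one end alone knows the pattern of each chosen word.}
Let $\rho_w=1$ if $P_w\notin\{e_w,b_w\}$, and $\rho_w=0$ otherwise. We show that the word $\hat w$ of any one answer has $\rho_{\hat w}=0$ with probability $1-o(1)$.

Put $\delta=4^me^{-\sqrt N}$. Let $c_w=\top$ if $e_w=\top$, and $c_w=e_w\cap\cM_d$ otherwise. Among the patterns compatible with a given value of $e_w$, the pattern $e_w$ itself is contained in all others. If $c_w\ne\top$, the same is true of $b_w$ among the patterns compatible with $(b_w,c_w)$. If $c_w=\top$, then $\rho_w=0$. By \eqref{eq:ratio} and the independence of the words,
\begin{equation}\label{eq:rare}
\Pr(P_w\ne e_w\,|\,e)\le\delta,\qquad \Pr(\rho_w=1\,|\,b,c)\le\delta.
\end{equation}

When $P_w=e_w$, we have $(b_w,\rho_w)=(c_w\cap\cM_d,0)$. The memoryless channel from $e$ to $(b,\rho)$ can therefore be simulated as follows. Put each word in a set $\cR$ independently with probability $\delta$. Outside $\cR$, output $(c_w\cap\cM_d,0)$. Inside $\cR$, apply the remaining part of the channel to $e_w$. Given $c$, the variables $e_w$ are independent. By $W'-e-\Pi$, data processing and Lemma~\ref{lem:sparse},
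\[
I(b,\rho;W'|c)\le\delta\,I(e;W'|c).
\]
On the other hand, \eqref{eq:reduce} gives
\[
I(e;W'|c)\le I(b;W'|c)+I(\Pi;W'|b,c)\le\delta\,I(e;W'|c)+\lambda N.
\]
Combining these bounds,
\[
I(\rho;W',\kappa'|b,c)\le I(b,\rho;W'|c)+I(\kappa';\Pi,W')\le\frac{\delta\lambda N}{1-\delta}+o(1)=o(1).
\]
The word $\hat w$ is a function of $(W',\kappa',b)$. If $\rho$ and $(W',\kappa')$ were conditionally independent given $(b,c)$, then \eqref{eq:rare} would give $\Pr(\rho_{\hat w}=1)\le\delta$. By Pinsker's inequality, the true probability is at most $\delta+o(1)$.

\medskip\noindent\emph{Step 4: the cost of the chosen words.}
Let $\cA$ be the set of distinct words in the $K$ answers, and put
\[
\Lambda=\sum_{w\in\cA}\big(\phi(P_w)-\phi(b_w)\big).
\]
Every term is nonnegative. Given $X_{B'}$, the patterns are independent. By \eqref{eq:ratio}, each pattern $P$ compatible with $b_w$ has conditional probability at most $e^{-N(\phi(P)-\phi(b_w))}$. For each fixed value of $W$, the conditional expectation of $e^{N\Lambda}$ under the source law given $X_{B'}$ is thus at most $4^{mK}$. Lemma~\ref{lem:dv} yields
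\begin{equation}\label{eq:count}
N\,\bE\Lambda\le I(X;W|X_{B'})+mK\ln4.
\end{equation}

Let $\Delta'=\Delta$ if \eqref{eq:accept} holds and $\rho_w=0$ for all $w\in\cA$. Let $\Delta'=\one$ otherwise. It remains to show that $r(\Delta'|E',B')\le\Lambda$, which is clear in the second case.

In the first case, let $\cA_0\subseteq\cA$ be the set of words in accepted answers to open tasks. Take $w\in\cA_0$ and put $C=C(P_w)$, so that $\phi(b_w)=\psi(C\cap B')$. By \eqref{eq:accept}, $P_w$ has a plain mark outside $B'$. Hence $P_w\ne b_w$, and so $P_w=e_w$. There are two possibilities.
\begin{itemize}
\item $P_w=\top$ and $E\subseteq E'$. Then $C=[m]$, and \eqref{eq:top} and (L2) give
\[
\phi(P_w)-\phi(b_w)\ge r(D|E,B')\ge r(D^C|E',B').
\]
\item $P_w\ne\top$ and $P_w\subseteq\cM_e$. Since $P_w$ has a plain mark, $B\subseteq E'$ and hence $C\subseteq E'$. Now \eqref{eq:mid} and (L2) give
\[
\phi(P_w)-\phi(b_w)\ge r(D^C|C,C\cap B')\ge r(D^C|E',B').
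\]
\end{itemize}
By \eqref{eq:accept}, $\Delta\ge D^{B'}\wedge\bigwedge_{w\in\cA_0}D^{C(P_w)}$. Laws (L2) and (L4) now give $r(\Delta|E',B')\le\Lambda$. Together with \eqref{eq:count}, this proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{The System}
Add to $\cT$ the problems $(\zero^{\sigma_k},\emptyset,\sigma_k)$ for $k\in[K]$, on which $r$ vanishes by (L1). For each problem in $\cT$ on which $r$ is finite, take an independent component from Appendix~\ref{app:comp}. Number the components $1,\dots,q$. Segment $i$ consists of the $i$th segments of all components. A reconstruction for task $k$ consists of one answer in each component. The distortion vector is $\Delta=\Delta^1\wedge\dots\wedge\Delta^q$, where $\Delta^j$ is the distortion vector in component $j$. Call this source the \emph{product source}, and let $\cX$ be its alphabet.

Let $\cE$ be the event that every component has a word with pattern $\top$. Then $\gamma=\Pr(\cE^c)\le q\exp(-e^N)$, whereas $\ln|\cX|=e^{O(N)}$. Hence $\gamma\ln|\cX|\to0$.

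The $N$th system is obtained by dilution, as for entropy functions in \cite{ZY97}. With probability $1/N$, draw $X$ from the product source conditioned on $\cE$, and use the distortions $N\Delta$. Otherwise every segment is a new blank symbol, and every reconstruction has distortion $0$.

Any constant reconstruction has expected distortion at most $1$. In the component for $(\zero^{\sigma_k},\emptyset,\sigma_k)$, all words have pattern $\top$ and $X_{\sigma_k}$ determines the ticket. So task $k$ always has a reconstruction of distortion $0$. The system is therefore normalized.

\subsection{Achievability}
Let $(D,E,B)\in\cT$ with $r(D|E,B)<\infty$. If $E\ne\emptyset$, the encoder sends a blank or the first word with pattern $\top$ in the corresponding component. If $E=\emptyset$, nothing is sent and the decoder uses the word $1$. In either case the decoder meets the levels $D$.

On a nonblank source, the first word with pattern $\top$ is a positive integer with mean at most $1/\mu(\top)$. Its entropy is at most $1+\ln(1/\mu(\top))$. By \eqref{eq:mutop},
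\[
R_N(D|E,B)\le h_b(1/N)+\frac{1+\ln(1/\mu(\top))}{N}\le r(D|E,B)+o(1).
\]

\subsection{Converse}
Let $(D',E',B')$ be any problem. Suppose that $R_N=R_N(D'|E',B')$ tends to $\ell<\infty$ along a subsequence. We must show that $r(D'|E',B')\le\ell$.

Take an optimal code. Conditioned on a nonblank source, it has rate at most $NR_N$ and satisfies $\bE\Delta\le D'$. Use the same test channel and decoder on the product source, extending them arbitrarily where they are undefined. Conditioning on the indicator of $\cE$ shows that, on the product source,
\[
I(X;W|X_{B'})\le NR_N+\ln2+\gamma\ln|\cX|,\qquad \bE\Delta\le D'+\gamma\one.
\]
Lemma~\ref{lem:prod} gives a code for each component. These codes have the same answers as before, and their rates sum to $I(X;W|X_{B'})$. Apply Lemma~\ref{lem:sound} to each of them, and let $\Delta'$ be the coordinatewise minimum of the $q$ resulting vectors. By (L4),
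\[
\bE\,r(\Delta'|E',B')\le R_N+o(1),\qquad \bE\Delta'\le D'+o(1)\one.
\]
The vector $\Delta'$ takes values in a finite set that does not depend on $N$. Along a further subsequence it converges in distribution to some $\Delta^*$, with $\bE\,r(\Delta^*|E',B')\le\ell$ and $\bE\Delta^*\le D'$. By (L2) and (L3),
\begin{equation}\label{eq:last}
r(D'|E',B')\le r(\bE\Delta^*|E',B')\le\bE\,r(\Delta^*|E',B')\le\ell.
\end{equation}
Thus $\liminf_NR_N\ge r$ on all problems, including those where $r=\infty$. This completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:cone}}\label{app:cone}
Rate vectors lie in $\cC$ by (L1), (L2), (L4) and (L5).

\emph{Approximation.} Let $y\in\cC$. Identify a set $A$ with the vector that equals $0$ on $A$ and $1$ elsewhere. Extend $y$ by $\infty$ as in Remark~\ref{rem:extend}, and let $\cT$ consist of all problems with $D\in\{0,1\}^K$. Up to \eqref{eq:last}, Appendices~\ref{app:comp}--\ref{app:main} then use only vectors in $\{0,1\}^K$ and do not use (L3). If $D'\in\{0,1\}^K$ and $\bE\Delta^*\le D'$, then $\Delta^*\le D'$ almost surely. So the conclusion of \eqref{eq:last} follows from monotonicity alone. Hence the zero-distortion rate vectors of these systems converge to $y$.

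\emph{Exact attainment.} An analogous statement for entropy functions is due to Mat\'u\v s \cite{MatusTwo}. In the construction for $y$, let $v_N(\theta)$ be the zero-distortion rate vector when the source is nonblank with probability $\theta$. Rescaling the distortions restores the normalization and does not affect this vector. Conditioning on the blank indicator, or sending it, gives
\[
\theta\,v_N(1)\le v_N(\theta)\le\theta\,v_N(1)+h_b(\theta)\one.
\]
(The coordinates with $E=\emptyset$ are zero.) Since $v_N(1/N)\to y$, it follows that $v_N(\alpha/N)\to\alpha y$ uniformly for $\alpha\in[1/2,3/2]$. The map $v_N$ is continuous on $(0,1)$. Indeed, the set of zero-distortion codes does not depend on $\theta$ there, and the rate $H(X|X_B)-H(X|X_B,W)$ is continuous in $\theta$, uniformly over codes.

Now let $y$ be in the relative interior of $\cC$, and let $p=\dim\cC$. By perturbing $y/p$, choose a basis $y_1,\dots,y_p\in\cC$ of the span of $\cC$ with $\sum_jy_j=y$. Take independent systems for $y_1,\dots,y_p$, with nonblank probabilities $\alpha_j/N$. Require each task to have zero distortion in all of them. By Lemma~\ref{lem:prod} and the use of independent codes, the rate vector of this system is the sum of the $p$ rate vectors. It lies in $\cC$, so it has coordinates $\Phi(\alpha)$ in our basis.

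For large $N$, the map $\Phi$ is continuous on $[1/2,3/2]^p$ and satisfies $\|\Phi(\alpha)-\alpha\|_\infty\le1/2$. By Brouwer's theorem, $\alpha\mapsto\one+\alpha-\Phi(\alpha)$ has a fixed point. At that point $\Phi(\alpha)=\one$, so the rate vector is $y$.

The last assertion of the theorem follows from Farkas' lemma.\hfill$\square$

\section{Proof of Theorem~\ref{thm:indep}}\label{app:indep}
Let $\cC'$ be the closed convex cone generated by the rate vectors of systems with independent segments. Suppose that the theorem fails, so that $\cC'$ is polyhedral. For nonempty $C\subseteq[m]$, define the linear functionals
\[
u(C)=R(A_C|C,\emptyset),\qquad s(C)=u([m])-u(C)-R(A_{[m]}|[m],C).
\]
Let $W$ be an optimal code for $u([m])$. The proof of (L5) from \eqref{eq:chain} shows that
\[
0\le I(X_C;W)-u(C)\le s(C).
\]
Let $(a_C)$ be a balanced information inequality. Independence gives $\sum_Ca_CH(X_C)=0$. Applying the inequality conditionally on $W$, we obtain
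\begin{equation}\label{eq:bal}
0\le\sum_Ca_CH(X_C|W)=-\sum_Ca_CI(X_C;W)\le-\sum_Ca_Cu(C)+\sum_C|a_C|\,s(C).
\end{equation}
The right-hand side is linear in the rate vector, so it is nonnegative on all of $\cC'$.

Let $\cF$ be the set of functions $C\mapsto\sum_{i\in C}\beta_i-u(C)$, where $\beta\in\mathbb R^m$ and $u$ comes from a point of $\cC'$ with $s\equiv0$. This is a polyhedral cone. By \eqref{eq:bal}, it satisfies every balanced information inequality.

We claim that $\cF$ contains every entropy function. By (F1), it suffices to treat a quasi-uniform vector $Z$, which we may assume takes values in $\mathbb Z_q^m$. Let $X$ be uniform on $\mathbb Z_q^m$ and independent of $Z$. The task with scope $C$ has distortion $0$ if $x_C-\hat s$ lies in the support of $Z_C$, and distortion $1$ otherwise. All levels are $0$.

The code $W=X_C-Z_C$ serves every task in $A_C$ at rate $|C|\ln q-H(Z_C)$. Conversely, a correct answer to the task with scope $C$ leaves at most $e^{H(Z_C)}$ values for $X_C$. Hence
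\[
u(C)=|C|\ln q-H(Z_C).
\]
By quasi-uniformity, $X_C$ and a correct answer to the task with scope $[m]$ leave at most $e^{H(Z)-H(Z_C)}$ values for $X$. Hence $R(A_{[m]}|[m],C)\ge u([m])-u(C)$, and $s\equiv0$. Taking $\beta_i=\ln q$ proves the claim.

It follows that a linear inequality valid on $\cF$ is an information inequality. It is balanced because $\beta$ is arbitrary. The balanced information inequalities therefore form the dual cone of $\cF$, which is finitely generated. By (F2), so is the cone of all information inequalities. This contradicts (F3).\hfill$\square$

\end{document}
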